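# Permutation averaged ReLU networks: logarithmic sample complexity at any depth, and compression of the first layer

Claude

*Autonomous unpublished manuscript*

## Abstract

A fully connected network that reads a set of $d$ points has a distribution-free sample complexity at least linear in $d$. The generic way to exploit permutation invariance is to average over the orderings of the points, as in data augmentation. We show that averaging reduces the dependence on $d$ exponentially, with no assumption on norms, margins or smoothness. (i) For ReLU classifiers with $s$ hidden neurons, any depth and arbitrary real weights, acting on $d$ points in $\mathbb R^r$, the averaged class has Rademacher complexity at most $\varepsilon$ once the sample size is at least $(2sr/\varepsilon)^C\log(2d)$. Under every permutation invariant distribution, the augmented training error is then uniformly close to the test error. The factor $\log d$ is necessary. The universal exponent $C$ is large and not optimized. (ii) If the inputs and the first-layer weights are bounded integers, a bound polylogarithmic in $d$ holds for an arbitrary finite family of maps after the first layer. Both results follow from a compression theorem for linear layers, whose proof combines short additive relations among the weights with an information inequality.

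## 1 Introduction

Many learning problems take an unordered set as input. One can build this symmetry into the architecture (Zaheer et al., 2017), or one can take an ordinary model and average it over the orderings of its input. Averaging the output is known as Janossy pooling (Murphy et al., 2019), and averaging the loss is data augmentation (Chen et al., 2020).

Our starting point is Anonymous (n.d.), which asks how permutation invariance helps to reduce dimension. That paper studies estimators based on sorting and averaging, and shows that invariance divides metric entropy bounds for Hölder and ellipsoid classes by $d!$. Gains governed by the size of the group are also known for robust classifiers and kernel regression (Sokolic et al., 2017; Bietti et al., 2021; Tahmasebi & Jegelka, 2023). All of these results rely on regularity of the functions involved.

For networks with unconstrained weights, the available distribution-free bound is the VC bound, which is linear in $d$ (Bartlett et al., 2019). By Jensen's inequality, averaging cannot make it worse. No statement about general VC classes can give more: the indicators of the sets $\{x\in\mathbb R^d:\operatorname{sort}x\le t\}$ have VC dimension $d$ and are unchanged by averaging. Any gain must come from the structure of the model.

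In this paper, we prove that a linear first layer provides this structure. For ReLU networks, averaging replaces $d$ by $\log d$, at a cost polynomial in the number of neurons, the dimension of a single point and the inverse accuracy. The depth and the weights are unrestricted.

Depth is the main difficulty. A network with $s$ neurons can oscillate $2^{\Omega(s)}$ times (Telgarsky, 2016), so it can detect arithmetic features of the output of its first layer. A normal approximation misses these features, and an argument that pays for each linear piece separately costs a factor exponential in $s$. We show that the first layer can be replaced by a random one with $O(\log d)$ distinct weights, where the implied constant is polynomial in the *logarithm* of the number of linear pieces.

**Notation.** We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, whose value may change between statements. An input is $x=(x^1,\dots,x^d)\in(\mathbb R^r)^d$, and $\sigma x=(x^{\sigma(1)},\dots,x^{\sigma(d)})$ for $\sigma\in S_d$. A *layer* is a list $W=(w^1,\dots,w^d)$ of $k\times r$ matrices, called its weights, acting by $Wx=\sum_jw^jx^j\in\mathbb R^k$. With independent uniform signs $\rho_i$, set
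$$\operatorname{Rad}_n(\mathcal F)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{f\in\mathcal F}\Big|\frac1n\sum_{i=1}^n\rho_if(x_i)\Big|.$$

**Definition 1.1** The *average* of $f$ is $f^{perm}(x)=\frac1{d!}\sum_{\sigma\in S_d}f(\sigma x)$, and $\mathcal F^{perm}=\{f^{perm}:f\in\mathcal F\}$. The distribution of a labelled example $(X,Y)$ is *permutation invariant* if $(\sigma X,Y)$ has the same distribution for every $\sigma$.

## 2 Learning with averaging

A ReLU network with $s$ hidden neurons computes $z_i=\max\{0,\ell_i(x,z_1,\dots,z_{i-1})\}$ for $i=1,\dots,s$ and outputs $F(x)=\ell_{s+1}(x,z_1,\dots,z_s)$. The $\ell_i$ are arbitrary affine functions, so every depth and every pattern of skip connections is included. Let $\mathcal N_s$ be the class of classifiers $\mathbf 1[F>0]$.

**The averaging trick.** Given examples $(X_i,Y_i)$ with labels in $\{0,1\}$, the test error and the augmented training error of $f\in\mathcal N_s$ are
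$$L(f)=\mathbb P[f(X)\ne Y],\qquad \widetilde L_n(f)=\frac1{n\,d!}\sum_{i=1}^n\sum_{\sigma\in S_d}\mathbf 1[f(\sigma X_i)\ne Y_i].$$

**Theorem 2.1** *There is a universal constant $C$ such that the following hold for all $d,r,s\ge1$, $\varepsilon\in(0,1)$ and*
$$n\ge(2sr/\varepsilon)^C\log(2d).$$

*(i) $\operatorname{Rad}_n(\mathcal N_s^{perm})\le\varepsilon$.*

*(ii) If the examples are i.i.d. from a permutation invariant distribution, then with probability at least $1-\alpha$,*
$$\sup_{f\in\mathcal N_s}|\widetilde L_n(f)-L(f)|\le\varepsilon+\sqrt{\frac{\log(1/\alpha)}{2n}}.$$

**Remark.** The points within an example may be arbitrarily dependent. Invariance of the distribution does not help without averaging. Indeed, if $X$ is uniform on the $dr$ standard basis vectors and $Y=0$, some linear classifier has ordinary training error zero and test error at least $1-n/(dr)$.

Taking $Y=0$ in (ii) gives a statement about estimating distributions. For fixed $s$ and $r$, if $\log d=o(n)$, the averaged empirical measure is consistent for any exchangeable law, uniformly over the sets $\{F>0\}$ and their complements. These include all closed polyhedra defined by $s$ inequalities.

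The dependence on $d$ in part (i) is optimal.

**Proposition 2.2** *If $1\le n\le r(\lfloor\log_{21}d\rfloor-1)$, then $\operatorname{Rad}_n(\mathcal N_s^{perm})\ge1/4$.*

When the first layer uses fixed-point arithmetic, the rest of the model need not be piecewise linear.

**Theorem 2.3** *Let $A\ge1$ be an integer. Restrict the inputs $x$ and the layers $W$, which have $k$ outputs, to integer entries in $[-A,A]$. Let $\mathcal G$ be any finite nonempty family of functions $\mathbb Z^k\to[0,1]$, and let $\mathcal F$ consist of all maps $x\mapsto g(Wx)$ with $g\in\mathcal G$. For $\varepsilon\in(0,1)$, we have $\operatorname{Rad}_n(\mathcal F^{perm})\le\varepsilon$ on this domain whenever*
$$n\ge\big(2kr\log(2dA)/\varepsilon\big)^C+C\varepsilon^{-2}\log|\mathcal G|.$$

The proofs of these three results are in Sections A.5–A.7 of the appendix.

**Implementation.** One need not enumerate $S_d$. Draw $T$ independent uniform permutations for each example. Conditionally on the data, the $nT$ permuted examples are independent, and $\mathcal N_s$ has VC dimension $\lesssim s^2(dr+s)$. By symmetrization and the VC bound, the expected uniform distance between their training error and $\widetilde L_n$ is $\lesssim\sqrt{s^2(dr+s)/(nT)}$. Thus the cost linear in $d$ is paid in synthetic examples only. We make no claim about the cost of minimizing the training error.

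**Related work.** Chen et al. (2020) analyze augmentation as group averaging and show that it reduces variance. Shao et al. (2022) study PAC learning under invariances through general combinatorial dimensions, and Sverdlov et al. (2026) compare generalization bounds for averaging and canonicalization. Bounds with little or no dependence on the input size are known under norm constraints (Golowich et al., 2018), or under source conditions on the target (Tahmasebi & Weber, 2026). We are not aware of an earlier distribution-free bound sublinear in $d$ for averaged networks with unconstrained weights.

## 3 Compressing the first layer

**Definition 3.1** A layer is *$M$-compressed* if $j\mapsto w^j$ is constant on the blocks of a partition of $\{1,\dots,d\}$ whose block sizes are powers of two, with at most $M$ blocks of each size. A function $g:\mathbb R^k\to[0,1]$ is an *$N$-test function* if it depends only on the signs, in $\{-1,0,1\}$, of $N$ affine functions.

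An $M$-compressed layer has at most $M(1+\log_2d)$ distinct weights.

**Theorem 3.2 (Compression)** *Let $N\ge1$, $\varepsilon\in(0,1)$ and*
$$M_0=\big\lceil C\varepsilon^{-2}(kr)^{22}\log^{44}(2krN/\varepsilon)\big\rceil.$$
*For every layer $W$ there is a random $M_0$-compressed layer $W'$, taking finitely many values, such that*
$$\big|(g\circ W)^{perm}(x)-\mathbb E\,(g\circ W')^{perm}(x)\big|\le\varepsilon$$
*for every input $x$ and every $N$-test function $g$.*

**Remark.** The layer $W'$ has to be random. Let $k=r=1$, $N=d$ and $x=(1,0,\dots,0)$, and suppose that the weights of $W$ are distinct. A fixed layer with few distinct weights is then distinguished from $W$ by the indicator of those weights.

**Sketch of the proof.** We merge blocks in rounds. Among polynomially many weights, the pigeonhole principle finds two disjoint lists $U,V$ of equal length and almost equal sum. We toss a coin and overwrite one list with the other, which merges their blocks in pairs. Two spare blocks absorb the errors in the sums.

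Other blocks, called guards, are left unchanged, and swapping their inputs smooths the distribution of $W\sigma x$. At the resolution that $N$ affine tests can see, the output carries only $O(k\log^2(2krNM))$ units of information about these swaps. Hence most of the shifts caused by the swaps are small in total variation. We modify only weights that have many disjoint expressions in terms of guards, so the shifts they cause are small too.

Equal sums make the effect of exchanging one copy of $U$ for one copy of $V$ of second order in these shifts. The coin toss cancels this effect on average, leaving terms of fourth order, which can be summed. The full proof is in Sections A.1–A.4.

**Question.** Our exponents are far too large to give useful numerical bounds. What is the true dependence on $s$, $r$ and $\varepsilon$ in Theorem 2.1? Does the theorem hold for smooth activations with arbitrary real weights?

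**Related work.** The closest structural results we know concern independent variables: low-weight approximation of threshold functions (Servedio, 2007) and moment-matching covers of sums of indicators (Daskalakis & Papadimitriou, 2015). For anti-concentration of permutation sums, see Söze (2016) and Do et al. (2025).

Several ingredients of our proof have precedents. Merging blocks of equal size goes back to Munro & Paterson (1980). Bases of maximal volume are the barycentric spanners of Awerbuch & Kleinberg (2008). Our use of maximal dissociated sets follows inverse Littlewood–Offord theory (Tao & Vu, 2009), and the information inequality is modelled on Impagliazzo et al. (2014). Bounding higher differences by products of total variation distances is standard in discrete approximation (Barbour & Xia, 1999). Protecting the elements that are not robustly spanned by the others is analogous to code sparsification (Khanna et al., 2024).

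## References

Anonymous. Permutation invariant functions: statistical tests, density estimation, and computationally efficient embedding. Manuscript under double-blind review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 74, 2008.

A. D. Barbour and A. Xia. Poisson perturbations. *ESAIM: Probability and Statistics*, 3, 1999.

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *JMLR*, 20(63), 2019.

A. Bietti, L. Venturi, and J. Bruna. On the sample complexity of learning under geometric stability. *NeurIPS*, 2021.

S. Chen, E. Dobriban, and J. H. Lee. A group-theoretic framework for data augmentation. *JMLR*, 21(245), 2020.

C. Daskalakis and C. Papadimitriou. Sparse covers for sums of indicators. *Probability Theory and Related Fields*, 162, 2015.

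V. H. Do, H. H. Nguyen, K. H. Phan, T. Tran, and V. H. Vu. The anti-concentration phenomenon with respect to random permutations. arXiv:2512.21779, 2025.

C. G. Esseen. On the concentration function of a sum of independent random variables. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 9, 1968.

N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

S. Khanna, A. Putterman, and M. Sudan. Code sparsification and its applications. *SODA*, 2024.

J. I. Munro and M. S. Paterson. Selection and sorting with limited storage. *Theoretical Computer Science*, 12, 1980.

R. L. Murphy, B. Srinivasan, V. Rao, and B. Ribeiro. Janossy pooling: learning deep permutation-invariant functions for variable-size inputs. *ICLR*, 2019.

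R. A. Servedio. Every linear threshold function has a low-weight approximator. *Computational Complexity*, 16, 2007.

H. Shao, O. Montasser, and A. Blum. A theory of PAC learnability under transformation invariances. *NeurIPS*, 2022.

J. Sokolic, R. Giryes, G. Sapiro, and M. Rodrigues. Generalization error of invariant classifiers. *AISTATS*, 2017.

K. Söze. Real zeroes of random polynomials, II: Descartes' rule of signs and anti-concentration on the symmetric group. arXiv:1601.04858, 2016.

Y. Sverdlov, B. Friedman, S. Hordan, and N. Dym. When and how to canonize: a generalization perspective. arXiv:2605.11008, 2026.

B. Tahmasebi and S. Jegelka. The exact sample complexity gain from invariances for kernel regression. *NeurIPS*, 2023.

B. Tahmasebi and M. Weber. Dimension-free scaling laws for size generalization: an exponential separation. arXiv:2610.19279, 2026.

T. Tao and V. H. Vu. Inverse Littlewood–Offord theorems and the condition number of random discrete matrices. *Annals of Mathematics*, 169, 2009.

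M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.

M. Zaheer, S. Kottur, S. Ravanbakhsh, B. Poczos, R. Salakhutdinov, and A. Smola. Deep sets. *NeurIPS*, 2017.

## A Appendix

### A.1 Short relations among weights

Identify $k\times r$ matrices with $\mathbb R^D$, where $D=kr$. Families of vectors are finite and indexed, so repetitions are allowed. Let $\Sigma(B)$ be the set of subset sums of a family $B$. For a finite set $E\subset\mathbb R$, let $\operatorname{res}_R(E)$ be the least $\gamma\ge0$ such that $R$ closed intervals of length $\gamma$ cover $E$.

Fix an integer $R\ge1$, and let $m$ be the least positive integer with
$$2^m>(m+1)(2R)^D.\tag{1}$$
Then $2\le m\lesssim D\log(2R)$. Call a vector $e$ *$B$-small* if
$$|\varphi(e)|\le D\operatorname{res}_R\big(\varphi(\Sigma(B))\big)\quad\text{for every linear functional }\varphi.$$
Say that $B$ *spans* $v$ if $v$ differs by a $B$-small vector from a combination of the members of $B$ with coefficients in $\{-1,0,1\}$.

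**Lemma A.1** *Every family $B$ of $m$ vectors has disjoint nonempty subfamilies $U,V$ of equal size such that $e=\sum_{v\in U}v-\sum_{v\in V}v$ is $B$-small, and each member of $U$ is spanned by the other $m-1$ members of $B$.*

**Proof:** For $t>0$, put $\gamma_t(\varphi)=\operatorname{res}_{2R}(\varphi(\Sigma(B)))+t|\varphi|$. This function is continuous and absolutely homogeneous. The set $\{\gamma_t\le1\}$ is compact and contains a neighborhood of zero. Choose $\varphi_1,\dots,\varphi_D$ in it with maximal absolute determinant. By Cramer's rule, every $\varphi$ is a combination of the $\varphi_i$ with coefficients of absolute value at most $\gamma_t(\varphi)$.

Cover each $\varphi_i(\Sigma(B))$ by $2R$ unit intervals. By (1), there are two distinct subfamilies of the same size whose sums fall in the same interval for every $i$. Deleting their intersection gives $U,V$ with $|\varphi_i(e)|\le1$ for all $i$. Hence $|\varphi(e)|\le D\gamma_t(\varphi)$ for all $\varphi$. One pair $(U,V)$ occurs along a sequence $t\to0$, and for this pair
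$$|\varphi(e)|\le D\operatorname{res}_{2R}(\varphi(\Sigma(B))).$$

Let $B'$ be $B$ with one member of $U$ removed. Since $\Sigma(B)$ is a union of two translates of $\Sigma(B')$, the right side is at most $D\operatorname{res}_R(\varphi(\Sigma(B')))$. Thus $e$ is $B'$-small, which implies both claims. $\square$

Fix an integer $K\ge1$. A member of a family is *fragile* if the other members do not contain $K$ disjoint subfamilies of size $m-1$, each of which spans it.

**Lemma A.2** *Every family has fewer than $2Km^2$ fragile members.*

**Proof:** For a fragile $v$, let $H(v)$ be the union of a maximal collection of disjoint subfamilies of $m-1$ other members that span $v$. Then $|H(v)|\le(K-1)(m-1)$, and $H(v)$ meets every such spanning subfamily.

Join two fragile members $v,v'$ if $v'\in H(v)$ or $v\in H(v')$. This graph has average degree at most $2Km-1$. If it had at least $2Km^2$ vertices, Turán's theorem would give an independent set of size $m$. By Lemma A.1, some $v$ in this set is spanned by the others. One of them then lies in $H(v)$, a contradiction. $\square$

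### A.2 Smoothing by a Bernoulli sum

Fix $\tau>0$ and an integer $b\ge1$ with $2^b\ge kr$. From now on, the parameter $R$ of Section A.1 is
$$R=12\cdot64^bR_b^2,\qquad\text{where }R_b=(2\cdot4^b+1)^b.\tag{2}$$
In particular, $m\lesssim krb^2$.

Write $[v]$ for the point mass at $v$, and put $\nabla_v=[v]-[0]$. For a signed measure, $\|\mu\|_{TV}$ is the total mass of $|\mu|$, so that $\|\mu*\mu'\|_{TV}\le\|\mu\|_{TV}\|\mu'\|_{TV}$. Let $\zeta_j$ be independent and uniform on $\{0,1\}$. We use the inequality of Esseen (1968): for real numbers $c_j$,
$$\sup_t\mathbb P\Big[\sum_j\zeta_jc_j\in[t,t+1]\Big]\lesssim\Big(\sum_j\min\{1,c_j^2\}\Big)^{-1/2}.\tag{3}$$

Let $a=(a_j)$ be a finite sequence in $\mathbb R^k$, and let $Z=\sum_j\zeta_ja_j$. A linear functional $u$ is *$b$-tame for $a$* if:

- (T1) $\tau|u|\le1$;
- (T2) $\sum_j\min\{1,u(a_j)^2\}\le4^b$;
- (T3) every set of $b$ indices has two distinct subsets on which the sums of the $u(a_j)$ differ by at most 1.

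The tame functionals form a compact set containing a neighborhood of zero. By a fixed rule, choose tame $u_1,\dots,u_k$ with maximal absolute determinant. Every tame functional is a combination of these with coefficients in $[-1,1]$.

Put $|v|_a^2=\sum_iu_i(v)^2$. Let $\Gamma$ be a Gaussian vector, independent of $\zeta$, for which the $u_i(\Gamma)$ are independent standard normal variables. Let $\nu$ be the law of $Z+\Gamma$, and define
$$\|v\|_a=\|\nabla_v*\nu\|_{TV}+4^{-b}\min\{1,|v|_a\}.$$
This function is even and subadditive. Shifting $\Gamma$ by $v$ changes its law by at most $|v|_a$ in total variation norm, so
$$\|v\|_a\le\min\{3,\,2|v|_a\}.\tag{4}$$

**Lemma A.3**

*(a) Let $\ell$ be an affine function with linear part $u\neq0$. If $\{\ell=0\}$ is at distance at least $2^b\tau$ from every value of $Z$, then $\mathbb P[\,|u(\Gamma)|\ge|\ell(Z)|/4\,]\lesssim\sqrt k\,2^{-b}$.*

*(b) For each $j$, let $a(j)$ be obtained from $a$ by replacing $a_j$ with an arbitrary vector. Then $\sum_j\|a_j\|_{a(j)}^2\lesssim kb^2$.*

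*(c) Let $e_p$ be $B_p$-small and $|c_p|\le1$, for at most $2^b$ indices $p$. For every $y\in\mathbb R^r$,*
$$\Big\|\sum_pc_pe_py\Big\|_a\le3\max_p\sum_{\delta\in B_p}\|\delta y\|_a.$$

**Proof:** *Part (a).* Rescale $\ell$ so that $u$ is tame and $2u$ is not. Then $u(\Gamma)$ has variance at most $k$. If $2u$ violates (T1), then $|\ell(Z)|\ge2^{b-1}$, and Markov's inequality gives the claim.

Otherwise, $2u(Z)$ lies in any given unit interval with probability $\lesssim2^{-b}$. If (T2) fails, this follows from (3). If (T3) fails, it follows by conditioning on the $\zeta_j$ outside the violating set. Conditioning on $\Gamma$ now bounds the probability in (a) by $C2^{-b}\,\mathbb E(1+|u(\Gamma)|)\lesssim\sqrt k\,2^{-b}$.

*A decomposition.* If $u$ is $b$-tame, then there are functions $Y,Y'$ of $\zeta$ with
$$u(Z)=Y+Y',\qquad Y\text{ taking at most }R_b\text{ values},\qquad\operatorname{Var}Y'\le4^b/4.\tag{5}$$
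To see this, take a maximal index set $I$ for which the subset sums of $(u(a_j))_{j\in I}$ are pairwise more than 1 apart. By (T3), $|I|<b$. By maximality, each $u(a_j)$ is a $\{-1,0,1\}$-combination of these numbers plus a remainder $t_j\in[-1,1]$.

Use this representation for the indices with $|u(a_j)|>1$, of which there are at most $4^b$. For the other indices put $t_j=u(a_j)$. Let $Y'=\sum_j\zeta_jt_j$. Its variance is bounded by (T2). The rest, $Y$, is an integer combination of fewer than $b$ fixed numbers with coefficients in $[-4^b,4^b]$. This proves (5).

*Part (b).* Let $\hat u_1,\dots,\hat u_k$ be a basis of maximal determinant among the $(b+1)$-tame functionals for $a$. A functional that is $b$-tame for $a(j)$ is $(b+1)$-tame for $a$. Therefore
$$|v|_{a(j)}^2\le k^2\sum_i\hat u_i(v)^2.\tag{6}$$
Let $\Gamma_0$ be Gaussian and independent of $\zeta$, with the $\hat u_i(\Gamma_0)$ independent $\mathcal N(0,k^{-2})$ variables. By (6), the Gaussian vector attached to $a(j)$ is distributed as $\Gamma_0$ plus an independent Gaussian vector. So the measure $\nu_{(j)}$ attached to $a(j)$ has the law of $Z-\zeta_ja_j+\Gamma_0$ as a convolution factor. Writing $\mathcal L$ for laws and $\mathrm I$ for mutual information, Pinsker's inequality gives
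$$\|\nabla_{a_j}*\nu_{(j)}\|_{TV}^2\le\big\|\mathcal L(Z+\Gamma_0\mid\zeta_j=1)-\mathcal L(Z+\Gamma_0\mid\zeta_j=0)\big\|_{TV}^2\le8\,\mathrm I(\zeta_j;Z+\Gamma_0).$$
The $\zeta_j$ are independent, and the variables $\hat u_i(Z+\Gamma_0)$ are independent given $\zeta$. Hence
$$\sum_j\mathrm I(\zeta_j;Z+\Gamma_0)\le\mathrm I(\zeta;Z+\Gamma_0)\le\sum_{i=1}^k\mathrm I\big(\zeta;\hat u_i(Z+\Gamma_0)\big).$$
Apply (5) to $\hat u_i$, with $b+1$ in place of $b$. The entropy of $Y$ and the capacity of the Gaussian channel bound the $i$th term by
$$\log R_{b+1}+\tfrac12\log(1+k^24^{b})\lesssim b^2.$$
For the second summand in $\|\cdot\|_{a(j)}$, (6) and (T2) give
$$\sum_j16^{-b}\min\{1,|a_j|_{a(j)}^2\}\le16^{-b}k^34^{b+1}\le4k.$$

*Part (c).* Let $e$ be $B$-small, and suppose that $S=\sum_{\delta\in B}\|\delta y\|_a\le1$. We claim that
$$|ey|_a\le2^{-b}S.\tag{7}$$
Fix $i$ and put $\varphi(w)=u_i(wy)$. By (5) and Chebyshev's inequality, $u_i(Z+\Gamma)$ lies with probability at least $8/9$ in a union $E$ of $R_b$ intervals of length $6\cdot2^b$.

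For $w\in\Sigma(B)$, we have $\|wy\|_a\le1$. Thus $u_i(Z+\Gamma)+\varphi(w)\in E$ with probability at least $8/9-1/2>1/9$. The two events intersect, so $\varphi(w)\in E-E$. Hence $\varphi(\Sigma(B))$ is covered by $R_b^2$ intervals of length $12\cdot2^b$. It is also contained in a single interval of length $\sum_{\delta\in B}|\delta y|_a$. Subdividing these intervals and using (2),
$$\operatorname{res}_R(\varphi(\Sigma(B)))\le32^{-b}\min\Big\{1,\sum_{\delta\in B}|\delta y|_a\Big\}\le8^{-b}S.$$
Therefore $|ey|_a\le\sqrt k\,D\,8^{-b}S\le2^{-b}S$, which is (7).

If the maximum in (c) is at most 1, sum (7) over $p$ and use $\|\cdot\|_a\le2|\cdot|_a$. If it exceeds 1, use $\|\cdot\|_a\le3$. $\square$

### A.3 One round of merging

Given $M$, let $b=\lceil\log_2(2krNM)\rceil$, define $m$ by (1) and (2), and put $K=\lfloor M/(150m^2)\rfloor$. Note that $K\le2^b$.

**Proposition A.4** *Suppose that $K\ge m$ and that $W$ is $M$-compressed. There is a random $(M-K/2)$-compressed layer $W'$, taking finitely many values, such that for all $x$ and all $N$-test functions $g$,*
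$$\big|(g\circ W)^{perm}(x)-\mathbb E(g\circ W')^{perm}(x)\big|\lesssim(krb^2)^9M^{-1/2}.$$

**Proof:** *Step 1: construction.* Call a size $h$ *active* if there are at least $140Km^2$ blocks of that size. If no size is active, take $W'=W$. Otherwise, do the following for each active $h$.

Order the blocks of size $h$ uniformly at random. Use the first $128Km^2$ to form four collections of $16Km^2$ ordered pairs. These blocks are the *guards*. Let $F_{h,i}$ be the family of differences of weights within the pairs of collection $i$. Let $\bar w_h$ be the weight of the next block.

A remaining block with weight $w$ is *good* if, for every $i$, the family $F_{h,i}$ contains $K$ disjoint subfamilies of size $m-1$ that span $w-\bar w_h$. The vector $w-\bar w_h$ and the members of $F_{h,i}$ are exchangeable. By Lemma A.2, the condition fails for a given $i$ with probability at most $1/8$. So on average at least half of the remaining blocks are good, and we can fix an ordering with at least $Km+2$ good blocks.

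Set aside two good blocks as *correctors*, and form $K$ disjoint groups of $m$ other good blocks. Apply Lemma A.1 to the family $B_p$ of the vectors $w-\bar w_h$ in group $p$. This gives lists of blocks $U_p,V_p$ of equal length, whose weight sums differ by a $B_p$-small vector $e_p$. Since $1\le|U_p|\le m/2$, we may discard groups so that
$$K\le\sum_p|U_p|\le3K/2.$$

Arrange the coordinates of these blocks in $2h$ *columns*. Each of the first $h$ columns takes one coordinate from the first corrector and one from every block of every $U_p$. Each of the last $h$ columns does the same with the second corrector and the $V_p$. The coordinates of column $c$ that come from group $p$ form the *slot* $(p,c)$.

Given signs $\omega=(\omega_{p,c})$ for the slots of all active sizes, define a layer $W(\omega)$ as follows.

- Slot $(p,c)$ receives the weights of $U_p$ if $\omega_{p,c}=1$, and those of $V_p$ otherwise.
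- The corrector coordinate of column $c$ receives its original weight minus $\frac12\sum_p\omega_{p,c}e_p$.
- All other weights are unchanged.

Flipping $\omega_{p,c}$ changes only slot $(p,c)$ and the corrector coordinate of column $c$. It preserves the sum of their weights exactly.

Let $\xi_p$ be independent uniform signs, one for each group, and define three random layers.

- $W'$ is $W(\omega)$ with $\omega_{p,c}=\xi_p$ for all $c$.
- $W''$ is $W(\omega)$ with $\omega_{p,c}=\xi_p$ for $c\le h$ and $\omega_{p,c}=-\xi_p$ for $c>h$.
- $W^\circ$ is $W''$ with the correctors reset to their original weights.

The layer $W^\circ$ is a rearrangement of $W$, so $(g\circ W^\circ)^{perm}=(g\circ W)^{perm}$.

The layer $W'$ is constant on each corrector. It gives equal weights to corresponding blocks of $U_p$ and $V_p$, and we merge these into blocks of size $2h$. Each active size loses at least $2K$ blocks, and each size gains at most $3K/2$. Since $140Km^2+2K\le M$, the layer $W'$ is $(M-K/2)$-compressed. The construction does not involve $x$, $g$ or $\tau$.

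*Step 2: smoothing.* Fix $x$ and $g$, and let $X=\sigma x$ with $\sigma$ uniform. We treat the $d$ points as labelled, even when some coincide.

The vectors $W^\circ X$ and $W'X$ take values in a finite set. Discard constant affine tests, and replace each other test $\ell$ by the two tests $\ell\pm\eta$. For small $\eta>0$, the new tests do not vanish on this finite set, and they determine the sign of $\ell$ on it. We may therefore assume that $g$ is a $2N$-test function whose hyperplanes avoid the set. Choose $\tau$ so that they are at distance at least $2^b\tau$ from it.

Split each pair of guard blocks of size $h$ into $h$ pairs of coordinates $(j,j')$. Swapping $X^j$ and $X^{j'}$ adds
$$(w^j-w^{j'})(X^{j'}-X^j)\tag{8}$$
to the output of any of our layers. Let $a^i$ be the sequence of the vectors (8) in collection $i$, taken over all active sizes. Section A.2 attaches $Z_i,\Gamma_i,\nu_i$ and $\|\cdot\|_i$ to $a^i$. We use independent auxiliary randomness for $i=1,\dots,4$. The measures $\nu_i$ depend only on the $\sigma$-field $\mathcal A$ generated by the labelled points at the guard coordinates. Put
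$$\Phi(v)=\int g(v+z)\,(\nu_1*\nu_2*\nu_3*\nu_4)(dz).$$

Let $V$ be $W^\circ$ or $W'$. Random swaps preserve the law of $X$, so $S=VX+\sum_iZ_i$ has the law of $VX$. Fix $i$ and a test $\ell$ with linear part $u$. Apply Lemma A.3(a) conditionally on $\xi$, $X$ and the $Z_{i'}$ with $i'\ne i$. It shows that $|u(\Gamma_i)|<|\ell(S)|/4$ except with probability $O(\sqrt k\,2^{-b})$. When these inequalities all hold, adding $\sum_i\Gamma_i$ changes no sign. Hence
$$|\mathbb Eg(VX)-\mathbb E\Phi(VX)|\lesssim N\sqrt k\,2^{-b}\le1/M.\tag{9}$$

*Step 3: the shifts are small.* Write $\|v\|=\max_i\|v\|_i$. For $y\in\mathbb R^r$, define $\lambda_h(y)\ge0$ by
$$\lambda_h(y)^2=\frac{16m}K\sum_{i=1}^4\sum_{\delta\in F_{h,i}}\|\delta y\|_i^2.$$
Let $w$ be the weight of a good block, and suppose that $B\subset F_{h,i}$ spans $w-\bar w_h$. Subadditivity and Lemma A.3(c) give
$$\|(w-\bar w_h)y\|_i\le4\sum_{\delta\in B}\|\delta y\|_i.$$
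Square this, apply Cauchy–Schwarz, and average over the $K$ disjoint choices of $B$. We obtain $\|(w-\bar w_h)y\|\le\lambda_h(y)$.

Call a matrix *$h$-admissible* if it is the weight of a good block of size $h$ plus $\sum_pc_pe_p$, where $|c_p|\le1$ and $p$ runs over the groups of that size. All weights that we place on slots or correctors are admissible. Applying Lemma A.3(c) to the families $B_p$ gives
$$\|(w-\bar w_h)y\|\le(1+3m)\lambda_h(y)\le4m\lambda_h(y)\quad\text{for every $h$-admissible }w.\tag{10}$$

Take distinct coordinates $l,l'$ outside all the guards, and define
$$\theta_h=\mathbb E[\lambda_h(X^{l'}-X^l)^2\mid\mathcal A],\qquad\Theta=\sum_{h\text{ active}}h\,\theta_h.$$
These do not depend on the choice of $l,l'$.

Consider a guard pair $(j,j')$ in collection $i$ with weight difference $\delta$. Exchanging $j$ with $l$ and $j'$ with $l'$ preserves the law of $X$. It interchanges the vector (8) with $\delta(X^{l'}-X^l)$ and leaves the other terms of $a^i$ unchanged. Therefore
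$$\mathbb E\|\delta(X^{l'}-X^l)\|_i^2=\mathbb E\|\delta(X^{j'}-X^j)\|_{\tilde a}^2,$$
where $\tilde a$ is $a^i$ with the term (8) replaced by $\delta(X^{l'}-X^l)$. Sum over all guard pairs, noting that each $\delta\in F_{h,i}$ occurs $h$ times. Lemma A.3(b) yields
$$\mathbb E\Theta\lesssim mkb^2/K.\tag{11}$$

*Step 4: exchanging weights with equal sums.* For a signed measure $\Delta$, put
$$\mathsf n(\Delta)=\max\{\|\Delta*\nu_1*\nu_2\|_{TV},\ \|\Delta*\nu_3*\nu_4\|_{TV}\}.$$
This is a translation invariant seminorm, and
$$\mathsf n(\nabla_v*\nabla_{v'})\le\|v\|\,\|v'\|,\qquad\|\Delta*\Delta'*\nu_1*\nu_2*\nu_3*\nu_4\|_{TV}\le\mathsf n(\Delta)\,\mathsf n(\Delta').\tag{12}$$

Let $q\le m$, and let $(w_l)_{l\le q}$ and $(w'_l)_{l\le q}$ be lists of $h$-admissible matrices with equal sums. Fix $y_1,\dots,y_q\in\mathbb R^r$, and let $\pi$ be uniform on $S_q$. Let $\Delta$ be the difference between the laws of $\sum_lw_ly_{\pi(l)}$ and $\sum_lw'_ly_{\pi(l)}$. We claim that
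$$\mathsf n(\Delta)\le32m^4\sum_{l<l'}\lambda_h(y_{l'}-y_l)^2.\tag{13}$$

Put
$$v_l=(w_l-\bar w_h)(y_{\pi(l)}-y_1),\qquad\tilde v_l=(w_l-\bar w_h)(y_{\pi(1)}-y_1).$$
Then $\sum_lw_ly_{\pi(l)}$ equals $\sum_lv_l$ plus a constant that depends on the list only through its sum. By (10), $\|v_l\|$ and $\|\tilde v_l\|$ are at most $4m\Lambda$, where $\Lambda=\max_{l,l'}\lambda_h(y_{l'}-y_l)$. Telescoping gives
$$[v_1+\dots+v_q]=[0]+\sum_l\nabla_{v_l}+\sum_l\nabla_{v_1+\dots+v_{l-1}}*\nabla_{v_l}.$$
By (12), the last sum has seminorm at most $\frac12m^2(4m\Lambda)^2=8m^4\Lambda^2$. The same expansion holds for the $\tilde v_l$.

For each $l$, the vectors $v_l$ and $\tilde v_l$ have the same law. So the first-order terms agree after averaging over $\pi$, and the laws of $\sum_lv_l$ and $\sum_l\tilde v_l$ are within $16m^4\Lambda^2$ of each other. Finally, $\sum_l\tilde v_l$ depends on the list only through its sum. Repeating the argument for $(w'_l)$ proves (13).

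*Step 5: comparison.* We work conditionally on $\mathcal A$. The points outside the guards are then in uniformly random order.

To pass from $W^\circ$ to $W''$, change the corrector coordinates of columns $c$ and $c+h$ together, for one $c\le h$ and one active $h$ at a time. The two corrections are opposite, so the sum of the two weights is preserved. Condition on the unordered pair of points at these coordinates and on all other points, and apply (13). Adding up the changes gives
$$\big|\mathbb E[\Phi(W^\circ X)-\Phi(W''X)\mid\mathcal A]\big|\lesssim m^4\Theta.\tag{14}$$

To pass from $W''$ to $W'$, change one group $p$ at a time. Fix the signs $\xi$ of the other groups, and put $\Psi(\omega)=\mathbb E[\Phi(W(\omega)X)\mid\mathcal A]$. Let $\Psi_{\alpha\beta}$ be its value when the first $h$ slots of group $p$ have sign $\alpha$ and the last $h$ have sign $\beta$. After averaging over $\xi_p$, the change is
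$$\tfrac12(\Psi_{++}+\Psi_{--}-\Psi_{+-}-\Psi_{-+}).$$
Telescoping over both halves expresses the bracket as a sum of $h^2$ mixed second differences of $\Psi$. Each is taken in two variables $\omega_{p,c}$ and $\omega_{p,c'}$ with $c\le h<c'$.

These two variables affect disjoint sets of coordinates. Each set consists of a slot and its corrector coordinate, so it has at most $m/2+1\le m$ elements. Condition on the unordered contents of both sets and on all other points. The two orderings are then independent. Up to sign, the mixed difference becomes the integral of a translate of $g$ against
$$\Delta*\Delta'*\nu_1*\nu_2*\nu_3*\nu_4,$$
where $\Delta$ and $\Delta'$ are as in Step 4. By (12), it is at most $\mathsf n(\Delta)\mathsf n(\Delta')$ in absolute value.

Four points drawn without replacement from $P\ge4$ points have density at most $P(P-1)/((P-2)(P-3))\le6$ with respect to two independent draws of a pair. So (13) gives
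$$\mathbb E[\mathsf n(\Delta)\mathsf n(\Delta')\mid\mathcal A]\lesssim m^{12}\theta_h^2.$$
There are at most $K$ groups of each size. Hence
$$\big|\mathbb E[\Phi(W''X)-\Phi(W'X)\mid\mathcal A]\big|\lesssim m^{12}K\sum_hh^2\theta_h^2\le m^{12}K\Theta^2.$$
The left side is at most 1, so it is at most its own square root, which is $\lesssim m^6\sqrt K\,\Theta$.

Take expectations and use (9), (11) and (14). The total error is
$$\lesssim M^{-1}+m^7kb^2K^{-1/2}.$$
The proposition follows from $K\ge M/(300m^2)$ and $m\lesssim krb^2$. $\square$

### A.4 Proof of Theorem 3.2

**Proof:** Every layer is $d$-compressed, using singleton blocks. Start with $M=d$. While $M>M_0$, apply Proposition A.4 to the current layer with fresh random signs, and replace $M$ by $\lfloor M-K/2\rfloor$. If the constant in $M_0$ is large enough, then $K\ge m$ for every $M>M_0$, so each round is permitted.

The sequence of values of $M$ is deterministic, and the errors of the rounds add by the tower property. Each round lowers $M$ by at least $M/(600m^2)$. Hence the number of rounds with $2^t\le M<2^{t+1}$ is $\lesssim(kr\log^2(2krN2^t))^2$. The total error is therefore
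$$\lesssim\sum_{t:\,2^{t+1}>M_0}(kr)^{11}\log^{22}(2krN2^t)\,2^{-t/2}\lesssim(kr)^{11}\log^{22}(2krNM_0)\,M_0^{-1/2}.$$
This is at most $\varepsilon$ if the constant in $M_0$ is large enough. $\square$

### A.5 Proof of Theorem 2.1

**Proof:** Collect the coefficients of $x$ in $\ell_1,\dots,\ell_{s+1}$ into a layer $W$ with $k=s+1$ outputs. The classifier is then $g\circ W$ for a function $g$ on $\mathbb R^k$. Once we specify which of the first $i-1$ neurons are active, $\ell_i$ is an affine function of $Wx$. So $g$ is an $N$-test function with $N=2^{s+1}$.

Apply Theorem 3.2 with accuracy $\varepsilon/2$. This gives $M_0\le(2sr/\varepsilon)^C$. Let $\mathcal C\subset\mathcal N_s$ consist of the networks whose layer is $M_0$-compressed, with blocks that are intervals arranged by size. Rearranging a layer does not change the averaged function. So every member of $\mathcal N_s^{perm}$ is uniformly within $\varepsilon/2$ of the convex hull of $\mathcal C^{perm}$. By Jensen's inequality,
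$$\operatorname{Rad}_n(\mathcal N_s^{perm})\le\varepsilon/2+\operatorname{Rad}_n(\mathcal C^{perm})\le\varepsilon/2+\operatorname{Rad}_n(\mathcal C).\tag{15}$$

Let $J=1+\lfloor\log_2d\rfloor$. At most $(M_0+1)^J$ partitions occur in $\mathcal C$. For a fixed partition, the network is a ReLU network of the block sums, which have at most $rM_0J$ real coordinates.

A ReLU architecture with $P$ parameters and $U$ units has VC dimension $O(PU)$ (Bartlett et al., 2019). So each partition contributes a class of VC dimension at most $V=Cs^2(rM_0J+s)$. For $n\ge V$, Sauer's lemma and Massart's finite class lemma give
$$\operatorname{Rad}_n(\mathcal C)\lesssim\sqrt{\frac{J\log(M_0+1)+V\log(en/V)}n}.$$
This is at most $\varepsilon/2$ once $n\ge CV\varepsilon^{-2}\log(2/\varepsilon)$, which proves (i).

For (ii), $\widetilde L_n(f)$ is the empirical mean of $Y+(1-2Y)f^{perm}(X)$, which takes values in $[0,1]$. By invariance, its expectation is $L(f)$. Since $1-2Y_i\in\{-1,1\}$, symmetrization gives
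$$\mathbb E\sup_f|\widetilde L_n(f)-L(f)|\le n^{-1/2}+2\operatorname{Rad}_n(\mathcal N_s^{perm}).$$
Apply (i) with $\varepsilon/3$, enlarge $C$, and use McDiarmid's inequality. $\square$

### A.6 Proof of Proposition 2.2

**Proof:** First let $r=1$, and put $q=\lfloor\log_{21}d\rfloor-1$. Take disjoint sets $I_1,\dots,I_q$ of coordinates with $|I_l|=21^l$. Given signs $\rho_l$, put $w^j=\rho_l(2d)^{-l}$ on $I_l$ and $w^j=0$ elsewhere. Let $f(x)=\mathbf 1[Wx>0]$. If $x$ is binary and $I_l$ is the first of these sets that meets its support, then $Wx$ has sign $\rho_l$.

Let $x_i$ be binary with $\lceil3d/21^i\rceil\le4d/21^i$ ones. The support of $\sigma x_i$ misses $I_i$ with probability at most $e^{-3}<1/20$. It meets $I_1\cup\dots\cup I_{i-1}$ with probability at most $1/5$. Hence $f^{perm}(x_i)\ge3/4$ if $\rho_i=1$, and $f^{perm}(x_i)\le1/4$ otherwise. This gives $\operatorname{Rad}_n\ge1/4$ for $n\le q$.

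For general $r$, repeat the construction separately in each of the $r$ coordinates of the points. $\square$

### A.7 Proof of Theorem 2.3

**Proof:** The vector $Wx$ is an integer point of $[-drA^2,drA^2]^k$. Extend each $g\in\mathcal G$ by zero outside this finite set. The extension is an $N$-test function with $N=k(2drA^2+1)$, using the hyperplanes on which one coordinate equals an integer in that range.

As in (15), Theorem 3.2 gives $\operatorname{Rad}_n(\mathcal F^{perm})\le\varepsilon/2+\operatorname{Rad}_n(\mathcal C)$. Now $\mathcal C$ consists of the maps $g\circ W'$, where $g\in\mathcal G$ and $W'$ is a real $M_0$-compressed layer on one of at most $(M_0+1)^J$ partitions.

Fix a partition and $n$ inputs. The outcomes of all tests are the signs of $nN$ affine functions of at most $P=krM_0J$ real parameters. There are at most $(2nN+1)^P$ such sign vectors. Massart's lemma gives
$$\operatorname{Rad}_n(\mathcal C)\lesssim\sqrt{\frac{\log|\mathcal G|+J\log(M_0+1)+P\log(2nN+1)}n}.$$
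Both $P$ and $\log N$ are at most $(2kr\log(2dA)/\varepsilon)^C$. So the right side is at most $\varepsilon/2$ under the stated condition on $n$, after enlarging $C$. $\square$
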